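\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\el}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qnc}{\mathcal{Q}_{\mathrm{NC}}}
\newcommand{\Qsc}{\mathcal{Q}_{\mathrm{SC}}}
\newcommand{\Solve}{\mathrm{Solve}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{\bf Minibatch variance determines the gradient complexity of empirical risk minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

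\begin{abstract}
When gradients are regular functions of the data, minibatches drawn from determinantal point processes (DPPs) have a variance that decays faster than under uniform sampling. We determine what such a gain is worth in optimization. Fix any dataset, and any notion of regularity from a broad family that includes Lipschitz, H\"older and reproducing kernel norms. Let $p(\eta)$ be the smallest batch size that achieves error $\eta$. We prove that the number of item-level gradients needed for training is the maximum, over the relevant scales $\eta$, of $p(\eta)$ times the iteration count of a deterministic method at the curvature associated with that scale. The formula is tight up to logarithmic factors for nonconvex objectives. For strongly convex objectives we also lose an arbitrarily small power of the condition number. The lower bounds hold for each dataset separately, against all randomized adaptive algorithms. For gradients of smoothness $s$ in $d$-dimensional data, DPPs built from piecewise orthogonal polynomials find an $\eps$-stationary point with $\widetilde{\mathcal O}(\eps^{-2-(d-2s)_+/(d+2s)})$ gradients, and the exponent is optimal. When $s\ge d/2$, and for every bounded kernel in any dimension, this is the exponent of deterministic gradient descent.
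\end{abstract}

\section{Introduction}
Training a model usually means minimizing an empirical risk
\begin{equation}\label{e:ERM}
F(\theta)=\frac1N\sum_{i=1}^N \el(z_i,\theta),\qquad \theta\in\R^D,
\end{equation}
at a cost measured by the number of item-level gradients $\nabla_\theta\el(z_i,\theta)$ that are evaluated. Classical complexity theory treats the summands of \eqref{e:ERM} as unrelated functions. In learning problems they are a single function evaluated at $N$ data points, and nearby points have similar gradients.

Bardenet, Ghosh and Lin \cite{BGL21} exploit this regularity with determinantal point processes (DPPs). For $d$-dimensional data and under a Lipschitz assumption, they obtain gradient estimators with variance of order $p^{-1-1/d}$ in the batch size $p$. They ask whether smoother gradients allow better exponents, how to treat discrete data, and whether repulsion across iterations would help further. Behind these questions lies a more basic one: how many gradients does training require when they are regular in the data, and are better minibatches the way to reach that number? A variance bound does not answer it. Inserted in the analysis of nonconvex SGD, the rate of \cite{BGL21} gives $\eps^{-2-2d/(d+1)}$ gradients for an $\eps$-stationary point. For $d\ge2$, this is worse than the $\eps^{-3}$ that variance-reduced methods achieve on smooth losses with uniform minibatches.

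We answer the question for every dataset and a broad family of regularity assumptions. Let $p(\eta)$ be the least size of a minibatch that estimates the mean of every function of unit regularity with error $\eta$. Suppose that $F$ is $L$-smooth, and that the item-level gradients are $\delta$-Lipschitz in $\theta$ for the chosen regularity seminorm. Theorems~\ref{t:nc} and \ref{t:sc} show that the gradient complexity is, up to lower-order factors,
\begin{equation}\label{e:master}
\sup_{\eta\ge\eta_0}\ p(\eta)\cdot \mathrm{It}\big(\min\{L,\delta\eta\}\big).
\end{equation}
Here $\mathrm{It}(\lambda)$ is the iteration count of the optimal deterministic method on a $\lambda$-smooth problem, and $\eta_0$ is proportional to the target accuracy. Designing an optimal training algorithm thus reduces to designing an optimal minibatch. In Section~\ref{s:examples}, we evaluate \eqref{e:master} for data smoothness $s$, where a DPP is optimal. The cost of the data decouples from the number of iterations at $s=d/2$ for nonconvex objectives, and at $s=3d/2$ for strongly convex ones.

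The main work is in the lower bounds, since an algorithm may choose its items adaptively, recycle old gradients and combine them nonlinearly. By convex duality, the absence of a good minibatch yields one vector-valued function whose mean is almost orthogonal to the span of every small set of its values. We build objectives that force the algorithm to uncover such a mean many times in succession. In the strongly convex case, this is done with creation operators on a tensor algebra.

\paragraph{Notation.} The dataset $\D=\{z_1,\dots,z_N\}$ is an arbitrary set of $N$ distinct items. A \emph{field} is a map $g$ from $\D$ to a finite-dimensional Euclidean space, and $\bar g=N^{-1}\sum_i g(z_i)$ is its mean. Losses are continuously differentiable in $\theta$, and $g_\theta=\nabla_\theta\el(\cdot,\theta)$, so that $\bar g_\theta=\nabla F(\theta)$. We write $|\cdot|$ for Euclidean norms, $\|X\|_2=(\E|X|^2)^{1/2}$, and $\aff$ for the affine hull. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

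\section{Background and relevant literature}

\paragraph{The unstructured benchmark.} With only a variance bound, SGD finds an $\eps$-stationary point in $\mathcal O(\eps^{-4})$ gradients \cite{GL13}. For smooth item losses, recursive estimators of gradient increments need $\mathcal O(\min\{\eps^{-3},N+\sqrt N\eps^{-2}\})$ \cite{FLLZ18}. Corresponding lower bounds are in \cite{ACDFSW23,FLLZ18,ZG19}, where smoothness of the item losses is understood in mean square. For strongly convex sums, the dependence on $N$ and on the condition number $\kappa$ is $N+N^{3/4}\sqrt\kappa$ \cite{AZ18,ZG19}, or $N+\sqrt{N\kappa}$ if each summand is convex \cite{WS16}. The hard instances in these works give each item its own coordinates, or concentrate the useful gradient on a rare item. Neither device is available under a general regularity constraint.

\paragraph{DPPs as minibatch samplers.} DPP minibatches were proposed in \cite{ZKM17}, and analysed in \cite{BGL21} through the orthogonal polynomial ensembles of \cite{BH20}. Later work treats coresets \cite{BGST24}, the passage from continuous to discrete DPPs \cite{JK26,TGBG26}, and general data spaces \cite{TGG26}. The wavelet kernels of \cite{TGBG26} reach variance $p^{-1-2s/d}$ for $s\le1$, the classical optimal rate of randomized integration \cite{Bak59}. These are bounds on the estimation error of a single minibatch or coreset.

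\paragraph{Optimization with structured data.} Neighbourhoods and clusters in the data are used to speed up variance reduction in \cite{HLLM15,AYS16}. Closest to our setting, Jadbabaie, Makur and Shah \cite{JMS24} estimate each full gradient by local polynomial regression, and obtain upper bounds for strongly convex losses that are H\"older in the data. We know of no earlier characterization of the complexity under such assumptions.

\paragraph{Ideas that we borrow.} Our first algorithm organizes the increments of \cite{FLLZ18} on several time scales, as is done in \cite{ZXG20} and, with binary trees, in private optimization \cite{AFKT21,ABGGMU23}. The second nests the accelerated proximal point scheme of \cite{LMH15}, in the spirit of gradient sliding \cite{Lan16}. The nonconvex lower bound uses the gated chains, soft projections and frontier noise of \cite{CDHS20,ACDFSW23}. The strongly convex one starts from Nesterov's tridiagonal quadratic \cite{Nes04} and the Fock space model of free probability \cite{VDN92}. Its treatment of adaptive algorithms is related to the Krylov reduction of \cite{CDLLN23}.

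\section{Minibatch rules, and two algorithms}

\subsection{Regularity in the data}\label{s:setting}
A \emph{regularity seminorm} assigns a finite number $[g]$ to every field. For each target space, it is a seminorm that vanishes exactly on constant fields. For all linear maps $T$ between target spaces, and all fields $g,h$, we require
\begin{equation}\label{e:axioms}
[Tg]\le\|T\|_{\mathrm{op}}\,[g],\qquad [g\oplus h]^2\le[g]^2+[h]^2 .
\end{equation}
These properties are immediate for our three running examples.
\begin{itemize}
\item \emph{No structure:} $[g]_0=\max_i|g(z_i)-\bar g|$.
\item \emph{Smoothness $s>0$.} Let $\D\subset[-1,1]^d$, and write $s=r+\alpha$ with $r$ an integer and $0<\alpha\le1$. Then $[g]_s$ is the infimum, over $C^r$ extensions of $g$ to the cube, of the largest $\alpha$-H\"older constant of a partial derivative of order at most $r$. The case $s=1$ is Lipschitz regularity.
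\item \emph{Kernel regularity.} Let $k(z,z')=\langle\varphi(z),\varphi(z')\rangle$ have an invertible kernel matrix on $\D$, with $k(z,z)\le1$. Then $[g]_k$ is the least Hilbert--Schmidt norm of a linear map $T$ such that $g-T\varphi$ is constant.
\end{itemize}

A \emph{minibatch rule of size $p$} is a random vector $w\in\R^N$ with at most $p$ nonzero entries, which sum to one. It defines the estimator $\Xi(g)=\sum_i w_i g(z_i)$, which may be biased. The rule has \emph{accuracy} $\eta>0$ if
\[
\|\Xi(g)-\bar g\|_2\le\eta\,[g]\qquad\text{for every field }g.
\]
Let $p(\eta)\in\{1,\dots,N\}$ be the least size of a rule of accuracy $\eta$. Each occurrence of $\Xi_\eta$ below denotes a fresh, independent draw from such a rule.

Throughout, we assume that for all $\theta,\theta'$,
\begin{equation}\label{e:smooth}
|\nabla F(\theta)-\nabla F(\theta')|\le L|\theta-\theta'|,\qquad [g_\theta-g_{\theta'}]\le\delta|\theta-\theta'|,
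\end{equation}
and we consider two problems, all of whose parameters are positive.
\begin{itemize}
\item[(NC)] Assume $F(0)-\inf F\le\Delta$, and $[g_\theta]\le\sigma$ for all $\theta$. Find $\hat\theta$ with $\E|\nabla F(\hat\theta)|\le\eps$. Here we allow $\delta=\infty$, which removes the second condition in \eqref{e:smooth}.
\item[(SC)] Assume that $F$ is $\mu$-strongly convex, that its minimizer satisfies $|\theta_\star|\le R$, and that $[g_0]\le\sigma$. Find $\hat\theta$ with $\|\hat\theta-\theta_\star\|_2\le\eps$.
\end{itemize}
A query $(z,\theta)\in\D\times\R^D$ returns $\el(z,\theta)$ and $\nabla_\theta\el(z,\theta)$. Algorithms are randomized and adaptive, and they know $\D$, the seminorm and the parameters. The \emph{complexity} of a problem is the least $Q$ such that, for every $D$, some algorithm solves all instances in $\R^D$ with at most $Q$ queries.

\subsection{A determinantal rule from orthogonal polynomials}\label{s:dpp}
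Consider $[\cdot]_s$ with $s=r+\alpha$. Partition $[-1,1]^d$ into $m^d$ congruent cubes. Let $V\subset\R^N$ be the space of functions on $\D$ that agree on each cube with a polynomial of degree at most $r$. Draw $A\subset\D$ from the DPP whose kernel is the orthogonal projection onto $V$. That is, $\mathbb P(A)=\det(\Phi_A)^2$ for $|A|=\dim V$, where the columns of $\Phi$ form an orthonormal basis of $V$. This amounts to drawing an independent discrete orthogonal polynomial ensemble in each cube.

Almost surely, each coordinate of a field $g$ has a unique interpolant in $V$ at the points of $A$. Call the resulting field $I_Ag$. Draw $m^d$ further items $z'_j$ uniformly and independently, and set
\begin{equation}\label{e:dpp}
\Xi_{\mathrm{DPP}}(g)=\overline{I_Ag}+m^{-d}\sum_{j=1}^{m^d}(g-I_Ag)(z'_j).
\end{equation}
This is Ermakov--Zolotukhin quadrature \cite{EZ60}, followed by a Monte Carlo correction.

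\begin{proposition}\label{p:dpp}
On every dataset in $[-1,1]^d$, \eqref{e:dpp} is an unbiased rule of size at most $C_{s,d}\,m^d$ and accuracy $C_{s,d}\,m^{-s-d/2}$.
\end{proposition}

The proof is in Appendix~\ref{a:sizes}. No distribution is assumed for the data, so discrete labels are allowed.

\subsection{Our first algorithm: track the gradient on dyadic time scales}\label{s:alg1}
For (NC), we estimate the change of the gradient over short time windows with small batches, and over long windows with large ones. Set
\[
h=\frac{\eps}{2L},\quad T=\Big\lceil\frac{8L\Delta}{\eps^2}\Big\rceil,\quad \Lambda=\lceil\log_2T\rceil,\quad \eta_*=\frac{\eps}{8\sigma},\quad \eta_j=\frac{L}{4\Lambda\delta\,2^j}.
\]
Let $J$ be the least $j\ge0$ such that $\eta_j<\eta_*$ or $j=\Lambda$. Starting from $\theta_0=0$, compute for $0\le t<T$
\begin{equation}\label{e:tracker}
G_t=\begin{cases}
\Xi_{\eta_*}(g_{\theta_t}) & \text{if $2^J$ divides $t$},\\
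G_{t-2^j}+\Xi_{\eta_j}\big(g_{\theta_t}-g_{\theta_{t-2^j}}\big) & \text{if $t$ is an odd multiple of $2^j$, with $j<J$},
\end{cases}
\end{equation}
and put $\theta_{t+1}=\theta_t-hG_t/|G_t|$, using any unit direction if $G_t=0$. The output is uniform among $\theta_0,\dots,\theta_{T-1}$. For $\delta=\infty$ we have $J=0$, and this is normalized minibatch SGD.

\subsection{Our second algorithm: accelerate at every scale}\label{s:alg2}
For (SC), fix $K\ge4$ and set
\[
\tau=\frac1{16K},\quad \lambda_j=K^j\mu,\quad \eta_j=\frac{\tau\lambda_j}{24\delta},\quad I=\Big\lceil4\sqrt K\log\frac{2\sqrt{K+1}}{\tau}\Big\rceil .
\]
Let $J$ be the least $j$ with $\lambda_j\ge L/\tau$. The \emph{level-$j$ problem} with anchor $x_0$ and slope $b$ is to minimize the $\lambda_j$-strongly convex function $\Phi$ whose gradient is
\begin{equation}\label{e:level}
\nabla\Phi(y)=b+(\lambda_j-\mu)(y-x_0)+\nabla F(y)-\nabla F(x_0).
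\end{equation}
We define $\Solve_J(x_0,b)=x_0-b/\lambda_J$. For $j<J$, the procedure $\Solve_j(x_0,b)$ sets $x_{-1}=x_0$, computes for $0\le k<I$
\begin{align*}
y_k&=x_k+\tfrac{\sqrt K-1}{\sqrt K+1}(x_k-x_{k-1}),\\
b_k&=b+(\lambda_j-\mu)(y_k-x_0)+\Xi_{\eta_j}(g_{y_k}-g_{x_0}),\\
x_{k+1}&=\Solve_{j+1}(y_k,b_k),
\end{align*}
and returns $x_I$. The algorithm starts from $\theta=0$, and repeats $\lceil\log_2(2R/\eps)\rceil$ times the update
\begin{equation}\label{e:outer}
\theta\leftarrow\Solve_0\big(\theta,\Xi_{\eta_*}(g_\theta)\big),\qquad \eta_*=\frac{\mu\eps}{16\sigma}.
\end{equation}

\paragraph{On the computational cost of the rules.} Rules depend only on the dataset and the seminorm, so they can be drawn before training. For a general seminorm, an optimal rule may be hard to compute. Any rule of accuracy $\eta$, such as \eqref{e:dpp}, can be used instead, and our upper bounds then hold with its size in place of $p(\eta)$.

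\section{Analysis of the gradient complexity}
Write $L_\eta=\min\{L,\delta\eta\}$. The two instances of \eqref{e:master} are
\[
\Qnc(\eta_0)=\sup_{\eta\ge\eta_0}p(\eta)\Big(1+\frac{L_\eta\Delta}{\eps^2}\Big),\qquad
\Qsc(\eta_0)=\sup_{\eta\ge\eta_0}p(\eta)\Big(1+\sqrt{\frac{L_\eta}{\mu}}\Big).
\]

\begin{theorem}\label{t:nc}
For every dataset and every regularity seminorm, if $\eps^2\le cL\Delta$, the complexity $Q$ of \textup{(NC)} satisfies
\[
c\,\Qnc\Big(\frac{C\eps}{\sigma}\Big)\ \le\ Q\ \le\ C\log^2\Big(\frac{L\Delta}{\eps^2}\Big)\,\Qnc\Big(\frac{\eps}{8\sigma}\Big).
\]
When $\delta=\infty$, the logarithmic factor can be omitted.
\end{theorem}

\begin{theorem}\label{t:sc}
For every dataset and every regularity seminorm, if $\mu\le L$, $\eps\le cR$ and $\delta R\le\sigma$, the complexity $Q$ of \textup{(SC)} satisfies, for every $\iota>0$,
\[
c\,\Qsc\Big(\frac{C\mu\eps}{\sigma}\Big)\ \le\ Q\ \le\ C_\iota\Big(\frac L\mu\Big)^{\iota}\log\Big(\frac R\eps\Big)\,\Qsc\Big(\frac{\mu\eps}{C_\iota\sigma}\Big),
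\]
where $C_\iota$ depends only on $\iota$.
\end{theorem}

The constants inside $\Qnc$ and $\Qsc$ amount to changing $\sigma$ by a constant factor. The condition $\delta R\le\sigma$ ensures that $[g_\theta]\le2\sigma$ on the ball of radius $R$.

\subsection{Fields with a hidden mean}\label{s:hidden}
A rule must be chosen without seeing the field. Our first step is to show that, for vector-valued fields, this is no handicap.

\begin{proposition}\label{p:dual}
Let $p\ge1$. We have $p(\eta)\le p$ if and only if every field $g$ admits a nonempty set $S\subset\D$ of at most $p$ items with $\dist(\bar g,\aff g(S))\le\eta[g]$.
\end{proposition}

\begin{proof}
Necessity holds because some realization of a rule has at most its mean square error.

For sufficiency, let $\mathcal G$ be the set of Gram matrices $(\langle g(z_i),g(z_j)\rangle)_{ij}$ of fields with $\bar g=0$ and $[g]\le1$. It is convex, by \eqref{e:axioms} applied to $\sqrt t\,g\oplus\sqrt{1-t}\,h$. It is also compact. Indeed, by \eqref{e:axioms} it suffices to consider centred $\R^N$-valued fields, on which $[\cdot]$ is a norm. Let $\mathcal W$ be the convex hull of the matrices $ww^\top$, where $w$ has at most $p$ nonzero entries, summing to one. Since the trace pairing is bilinear, the minimax theorem \cite{Sio58} gives
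\[
\inf_{M\in\mathcal W}\max_{\Gamma\in\mathcal G}\tr(\Gamma M)=\max_{\Gamma\in\mathcal G}\inf_w w^\top\Gamma w\le\eta^2 .
\]
For a centred field with Gram matrix $\Gamma$, we have $\E|\Xi(g)|^2=\tr(\Gamma\,\E ww^\top)$. Rules are exact on constants, so there are rules of size $p$ and accuracy $\eta+1/n$ for all $n$. The set $\mathcal G$ contains a positive multiple of the projection onto $\mathbf 1^\perp$, so $\E|w|^2$ is bounded along this sequence. A weak limit point is a rule of size $p$, and it has accuracy $\eta$ by Fatou's lemma.
\end{proof}

\begin{lemma}\label{l:hidden}
For each $\eta>0$, there are a Euclidean space $E$, a unit vector $u\in E$ and a field $\psi:\D\to E$ such that
\[
\bar\psi=u,\qquad [\psi]\le 8/\eta,\qquad |P_Su|\le1/8\quad\text{whenever }|S|<p(\eta),
\]
where $P_S$ is the orthogonal projection onto $\spn\psi(S)$.
\end{lemma}

\begin{proof}
If $p(\eta)=1$, take $\psi$ constant. Otherwise, apply Proposition~\ref{p:dual} with $p=p(\eta)-1$. After centring and scaling, we obtain a field $\psi_0$ with $\bar\psi_0=0$, $[\psi_0]=8/\eta$, and $\dist(0,\aff\psi_0(S))>8$ for $0<|S|<p(\eta)$. Put $\psi=\psi_0\oplus1$ and $u=0\oplus1$. If $v=\sum_{z\in S}c_z\psi(z)$, then $\langle v,u\rangle=\sum c_z$, while $|v|\ge8|\sum c_z|$.
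\end{proof}

We hide $\psi$ by a uniformly random linear isometry $U$, and use a standard consequence of invariance. After the restriction of $U$ to a subspace has been revealed, one adaptively chosen vector at a time, $U$ remains uniform among the isometries that extend this restriction.

The simplest use is the following. For $\lambda,b>0$ and $U$ a uniform orthogonal map of $E$, let
\begin{equation}\label{e:simple}
\el(z,\theta)=\tfrac\lambda2|\theta|^2-b\langle U\psi(z),\theta\rangle .
\end{equation}
Then $[g_\theta]\le8b/\eta$, $[g_\theta-g_{\theta'}]=0$ and $\theta_\star=bUu/\lambda$. Suppose that fewer than $p(\eta)$ queries have been made, at a set $S$ of items. The vector $U(u-P_Su)$ has norm at least $1/2$ and a symmetric conditional law, so $\E|\hat\theta-\theta_\star|\ge b/(2\lambda)$. Taking $(\lambda,b)=(L,4\eps)$ or $(\mu,4\mu\eps)$, we conclude that
\begin{equation}\label{e:onebatch}
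Q\ge p(\eta)\quad\text{for }\eta\ge32\eps/\sigma\text{ in (NC), and for }\eta\ge32\mu\eps/\sigma\text{ in (SC).}
\end{equation}

\subsection{Nonconvex objectives}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:nc}]
We analyse the algorithm of Section~\ref{s:alg1}. Since $|\theta_t-\theta_{t-2^j}|\le2^jh$, an increment of level $j$ has root mean square error at most $\eta_j\delta2^jh=\eps/(8\Lambda)$. Unrolling \eqref{e:tracker} writes $G_t$ as one direct estimate, of error at most $\eps/8$, plus at most one increment of each level. Hence $\|G_t-\nabla F(\theta_t)\|_2\le\eps/4$. Smoothness gives
\[
F(\theta_{t+1})\le F(\theta_t)-h|\nabla F(\theta_t)|+2h|G_t-\nabla F(\theta_t)|+Lh^2/2 .
\]
Summing over $t$, we get $\E|\nabla F(\hat\theta)|\le\Delta/(hT)+\eps/2+Lh/2\le\eps$.

It remains to count queries. For $j<J$, we have $\eta_j\ge\eta_*$ and $2^{-j}=4\Lambda L_{\eta_j}/L$. Level $j$ therefore costs at most $2T2^{-j}p(\eta_j)\le C\Lambda\Qnc(\eta_*)$, and there are at most $\Lambda$ levels. There are $\lceil T2^{-J}\rceil$ direct estimates, each of cost $p(\eta_*)$. If $J=\Lambda$, this number is one. Otherwise $\eta_J<\eta_*$, so that $2^{-J}\le4\Lambda L_{\eta_*}/L$. In both cases they cost at most $C\Lambda\Qnc(\eta_*)$. When $\delta=\infty$, the total cost is $Tp(\eta_*)\le C\Qnc(\eta_*)$.
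\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:nc}]
Fix $\eta$, put $p=p(\eta)$, and take $\psi$ and $u$ from Lemma~\ref{l:hidden}. Let $a:\R\to[0,1]$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\rho(x)=x/\sqrt{1+|x|^2}$. For an integer $T\ge1$, let $U_1,\dots,U_T:E\to\R^m$ be independent uniform isometries. For $x=(x_1,\dots,x_T)\in(\R^m)^T$, put $a_0=1$, $M_0=0$, and
\[
v_t=U_t^\top\rho(x_t),\quad y_t=\langle u,v_t\rangle,\quad a_t=a(y_t),\quad M_t=(1-a_{t-1})M_{t-1}+a_{t-1}v_t .
\]
For $1\le j\le T$, define
\begin{equation}\label{e:chain}
\ell_j(z,x)=\tfrac12|x|^2-\sum_{t=1}^j a_{t-1}(1+y_t)-\langle\psi(z)-u,M_j\rangle .
\end{equation}
Our instance is $\ell_T$, and we write $f$ for its mean over $\D$. The last term of \eqref{e:chain} has mean zero. Its role is to replace $u$ by $\psi(z)$ at the front of the chain. In Appendix~\ref{a:chain}, we verify the following, with constants independent of $T$, $m$ and $E$.
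\begin{enumerate}
\item[(i)] $\nabla f$ is $C$-Lipschitz, and $f(0)-\inf f\le2T$.
\item[(ii)] $[\nabla_x\ell_T(\cdot,x)]\le C/\eta$, and $[\nabla_x\ell_T(\cdot,x)-\nabla_x\ell_T(\cdot,x')]\le C|x-x'|/\eta$.
\item[(iii)] $|\nabla f(x)|\ge c_0>0$ whenever $y_T\le1/4$.
\end{enumerate}

Two observations limit what a query reveals. First, if $y_t\le1/4$ for all $t\ge j$, then $a_t$ and its gradient vanish for these $t$. So $\ell_T$ and $\ell_j$ have the same value and gradient at $x$. Second, the terms of $\ell_j$ that involve $U_j$ add up to
\[
-a_{j-1}\big(1+\langle U_j\psi(z),\rho(x_j)\rangle\big).
\]
Thus $\ell_j(z,\cdot)$ depends on the isometries only through $U_1,\dots,U_{j-1}$ and $U_j\psi(z)$.

Consider an algorithm that makes $pT-1$ queries, and count its output as one more query. Split the queries into $T$ epochs of length $p$, and answer those of epoch $j$ with $\ell_j$ instead of $\ell_T$. Fix a query of epoch $j$, and let $S$ be the set of items queried earlier in that epoch, so that $|S|<p$. Condition on the algorithm's randomness, on $U_1,\dots,U_{j-1}$, and on the restriction of $U_j$ to $\spn\psi(S)$. This determines the query point $x$. The vector $U_jP_Su$ has norm at most $1/8$. Each of $U_j(u-P_Su)$ and $U_tu$, $t>j$, is uniform on a centred sphere of radius at most one, in a subspace of dimension at least $m-p$. By Chebyshev's inequality,
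\[
\mathbb P(y_t>1/4)\le 64/(m-p)\qquad\text{for each }t\ge j .
\]
Take $m\ge\dim E+p+128pT^2$. With probability at least $1/2$, none of these events occurs for any query. In that case, the run coincides with the run on $\ell_T$, and its output has $y_T\le1/4$. By (iii), some choice of the isometries gives $\E|\nabla f(\hat x)|\ge c_0/2$.

Finally, let $\el(z,\theta)=bh\,\ell_T(z,\theta/h)$, with $b=4\eps/c_0$ and $h=Cb/L_\eta$. By (i) and (ii), this satisfies \eqref{e:smooth}, and $[g_\theta]\le\sigma$ if $\eta\ge C\eps/\sigma$. The initial gap is at most $\Delta$ for
\[
T=\lfloor\Delta/(2bh)\rfloor=\lfloor cL_\eta\Delta/\eps^2\rfloor .
\]
If this integer is positive, then $pT-1$ queries leave $\E|\nabla F(\hat\theta)|\ge2\eps$. Together with \eqref{e:onebatch}, this gives $Q\ge p\max\{1,T\}\ge cp\,(1+L_\eta\Delta/\eps^2)$.
\end{proof}

\subsection{Strongly convex objectives}
The gates in \eqref{e:chain} destroy convexity, so Theorem~\ref{t:sc} needs a different instance. We use a quadratic on the tensor algebra of $E$, whose minimizer is spread over the tensors $u^{\otimes t}$ with $t\lesssim\sqrt{L_\eta/\mu}$. A query at the item $z$ can only extend known tensors by the factor $\psi(z)$. The algorithm can thus reach high degrees quickly, but the tensors it finds there are almost orthogonal to $u^{\otimes t}$. We show that their overlap with $u^{\otimes t}$ advances by $\mathcal O(1)$ degrees per $p(\eta)$ queries. The lower bound is proved in Appendix~\ref{a:fock}, and the upper bound in Appendix~\ref{a:acc}.

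\section{Examples}\label{s:examples}
To apply the theorems, one only has to estimate $p(\eta)$. Call $\D\subset[-1,1]^d$ \emph{well spread}, with respect to a cube $B\subset[-1,1]^d$ and a constant $c_1>0$, if the following holds. Whenever $B$ is cut into $m^d\le c_1N$ congruent cubes, at least half of them have $c_1N/m^d$ items or more in their concentric cube of half the side length. An i.i.d.\ sample from a density bounded below on $B$ is well spread with probability tending to one, for $c_1$ small enough. This fact and the next proposition are proved in Appendix~\ref{a:sizes}.

\begin{proposition}\label{p:sizes}
\textup{(a)} For $[\cdot]_s$ with $s\ge0$, every dataset satisfies
\[
p(\eta)\le C_{s,d}\min\{N,\,1+\eta^{-2d/(d+2s)}\}.
\]
The reverse inequality holds up to a constant when $s=0$. It also holds, with a constant depending on $s,d,B,c_1$, when $\D$ is well spread.

\textup{(b)} For $[\cdot]_k$, every dataset satisfies $p(\eta)\le3\lceil\sqrt2/\eta\rceil$.
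\end{proposition}

\begin{corollary}\label{c:smooth}
For $[\cdot]_s$, let $N_\eps=\min\{N,1+(\sigma/\eps)^{2d/(d+2s)}\}$, with $\mu\eps$ in place of $\eps$ for \textup{(SC)}. Up to the factors in Theorems~\ref{t:nc} and \ref{t:sc} and Proposition~\ref{p:sizes}, and under the conditions of those theorems, the complexity on a well spread dataset is as follows. The upper bounds hold on every dataset.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
Problem & Complexity\\
\midrule
(NC), $\delta=\infty$ & $N_\eps\,L\Delta/\eps^2$\\[2pt]
(NC), $\delta=L$ & $N_\eps+N_\eps^{(1/2-s/d)_+}\,L\Delta/\eps^2$\\[2pt]
(SC), $\delta=L$ & $N_\eps+N_\eps^{(3/4-s/(2d))_+}\sqrt{L/\mu}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Put $1/b=1/2+s/d$ and $n(\eta)=\min\{N,1+\eta^{-b}\}$. For $\gamma\ge0$, the supremum of $n(\eta)\min\{1,\eta\}^\gamma$ over $\eta\ge\eta_0$ is of order $n(\eta_0)^{(1-\gamma/b)_+}$. Apply this with $\gamma=0$, $1$ and $1/2$.
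\end{proof}

\paragraph{Smooth gradients.} The first line says that SGD with the DPP \eqref{e:dpp} and normalized steps is optimal when only the gradients are known to be regular in the data. When their increments are regular too, much more is possible. For $d=3$, $s=1$ and large $N$, the number of gradients is $\eps^{-3.5}$ for SGD with the variance rate of \cite{BGL21}, $\eps^{-3.2}$ with that of \cite{TGBG26}, and $\eps^{-3}$ for \cite{FLLZ18}. The optimal order is $\eps^{-2.2}$.

The factor multiplying the deterministic iteration count disappears exactly when $s\ge d/2$ in (NC), and when $s\ge3d/2$ in (SC). At the other end, $s=0$ recovers the benchmarks $\eps^{-4}$, $\eps^{-3}$, $\sqrt N\eps^{-2}$ and $N^{3/4}\sqrt\kappa$. In the last three, each item loss of our hard instance is itself $2L$-smooth.

\paragraph{Kernel regularity.} Proposition~\ref{p:sizes}(b) gives $p(\eta)L_\eta\le C(L+\delta)$. By Theorem~\ref{t:nc}, (NC) can then be solved with
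\[
C\log^2\Big(\frac{L\Delta}{\eps^2}\Big)\Big(\frac\sigma\eps+\frac{(L+\delta)\Delta}{\eps^2}\Big)
\]
gradients. Neither $N$ nor the dimension of the data appears, and $\eps^{-2}$ is already the optimal order for a single item.

\section{Discussion}
For a given dataset and regularity assumption, the function $p(\eta)$ carries all the information that matters for worst-case gradient complexity, up to lower-order factors. This gives an operational meaning to the search for low-variance minibatches begun in \cite{ZKM17,BGL21}. It also limits what other ideas can add. Our algorithms draw their batches independently and in advance. So repulsion across iterations, or adaptive choice of items, cannot improve on them by more than those factors, although both may still help plain SGD.

Several questions remain. We do not know whether $(L/\mu)^\iota$ in Theorem~\ref{t:sc} can be replaced by a power of a logarithm. That theorem does not cover a uniform bound on $[g_\theta]$ much smaller than $\delta R$. Its lower bound uses nonconvex item losses with a strongly convex mean, and the case $s=0$ shows that convexity of each item changes the answer. Our hard instances have a large parameter dimension, as is usual for such bounds. Finally, we have counted gradient evaluations only, and an empirical study of \eqref{e:dpp} and \eqref{e:tracker} is left for future work.

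\appendix
\section*{Appendices}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section{Estimates for the nonconvex chain}\label{a:chain}
We verify properties (i)--(iii) of \eqref{e:chain}. Recall that $f=\frac12|x|^2-\sum_t a_{t-1}(1+y_t)$. The first two derivatives of $\rho$ are bounded independently of the dimension, and $|v_t|,|y_t|,|M_t|\le1$.

\paragraph{Proof of (i).} Each summand of $f$ involves at most two consecutive blocks and has bounded second derivatives. So the Hessian of $f$ is bounded. Moreover, $f(0)=-1$ and $f\ge-2T$.

\paragraph{Proof of (ii).} We have $\nabla_x\ell_T(z,x)=\nabla f(x)-\mathrm DM_T(x)^\top(\psi(z)-u)$. By \eqref{e:axioms} and polarization, it suffices to bound the first two derivatives of $M_T$ along a unit vector $\xi=(\xi_1,\dots,\xi_T)$. Denote such derivatives by primes. Put $\xi_0=0$, $s_t=|\xi_{t-1}|+|\xi_t|$ and $A_t=a_{t-1}$, so that $\sum s_t^2\le4$.

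The function $a$ is nonnegative with a bounded second derivative, so the square of its derivative is at most $Ca$. Therefore
\[
|A_t'|\le C\sqrt{A_t}\,s_t,\qquad |v_t'|\le Cs_t,\qquad |A_t''|+|v_t''|\le Cs_t^2 .
\]
Differentiating the recursion for $M_t$ gives $|M_t'|\le(1-A_t)|M_{t-1}'|+C\sqrt{A_t}\,s_t$. By the Cauchy--Schwarz inequality, $|M_t'|^2\le(1-A_t)|M_{t-1}'|^2+Cs_t^2$. Summing over $t$,
\begin{equation}\label{e:first}
|M_T'|^2+\sum_{t=1}^TA_t|M_{t-1}'|^2\le C .
\end{equation}
A second differentiation gives
\[
M_t''=(1-A_t)M_{t-1}''+2A_t'(v_t'-M_{t-1}')+A_t''(v_t-M_{t-1})+A_tv_t'' .
\]
Hence $|M_t''|\le|M_{t-1}''|+Cs_t^2+CA_t|M_{t-1}'|^2$, and \eqref{e:first} yields $|M_T''|\le C$.

\paragraph{Proof of (iii).} Let $t\ge1$ be the first index with $y_t<1/2$. Then $a_{t-1}=1$. With $e=U_tu$, the gradient of $f$ in block $t$ is
\begin{equation}\label{e:block}
x_t-\beta\,\frac{e-y_t\rho(x_t)}{\sqrt{1+|x_t|^2}},\qquad y_t=\langle e,\rho(x_t)\rangle .
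\end{equation}
Here $\beta=1+a'(y_t)(1+y_{t+1})$ if $t<T$, and $\beta=1$ if $t=T$. In both cases $1\le\beta\le1+2\|a'\|_\infty$.

If \eqref{e:block} vanishes, then $x_t=re$ with $r=\beta(1+r^2)^{-3/2}>0$. But $y_t\le1/2$ then forces
\[
r\le3^{-1/2}<(3/4)^{3/2}\le\beta(1+r^2)^{-3/2}.
\]
So \eqref{e:block} has no zero with $y_t\le1/2$ and $\beta$ in the above range. Its norm tends to infinity with $|x_t|$, and it only involves a plane containing $e$ and $x_t$. By compactness in $\R^2$, this norm is at least an absolute constant $c_0>0$. \qed

\section{Proof of the upper bound in Theorem~\ref{t:sc}}\label{a:acc}
We use the following standard fact about Nesterov's method \cite[Chapter 4]{AST21}. Let $M$ be $\nu$-smooth and $(\nu/K)$-strongly convex, with minimizer $x^*$. For arbitrary $x_{k-1},x_k$, define $y_k$ as in Section~\ref{s:alg2}, and put
\[
\zeta_k=x_{k-1}+\sqrt K(x_k-x_{k-1}),\qquad r_k^2=\tfrac{2K}\nu\big(M(x_k)-M(x^*)\big)+|\zeta_k-x^*|^2 .
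\]
If $x_{k+1}=P(y_k)$, where $P(y)=y-\nabla M(y)/\nu$, then $r_{k+1}^2\le(1-K^{-1/2})r_k^2$.

Since $|\nabla M|^2\le2\nu(M-M(x^*))$, the quantity $r_{k+1}$ is a $\sqrt{2K}$-Lipschitz function of $x_{k+1}$. An inexact step therefore satisfies
\begin{equation}\label{e:inexact}
r_{k+1}\le\Big(1-\frac1{2\sqrt K}\Big)r_k+\sqrt{2K}\,|x_{k+1}-P(y_k)| .
\end{equation}
Also $|x_k-x^*|\le r_k$. As $y_k$ lies between $x_k$ and $\zeta_k$, we have $|y_k-P(y_k)|\le|y_k-x^*|\le r_k$.

\paragraph{Accuracy of the recursion.} Let $x^*$ solve the level-$j$ problem \eqref{e:level}, and put $r=|x_0-x^*|$. We prove by downward induction on $j$ that
\begin{equation}\label{e:induction}
\|\Solve_j(x_0,b)-x^*\|_2\le\tau r .
\end{equation}
For $j=J$, the equation $\nabla\Phi(x^*)=0$ shows that the error equals
\[
|\nabla F(x^*)-\nabla F(x_0)-\mu(x^*-x_0)|/\lambda_J\le Lr/\lambda_J\le\tau r .
\]

For $j<J$, let $\nu=\lambda_{j+1}-\lambda_j$ and $M(y)=\min_x\{\Phi(x)+\frac\nu2|x-y|^2\}$. This Moreau envelope is $\nu$-smooth and $(\nu/K)$-strongly convex, with minimizer $x^*$. The point $P(y_k)$ solves the level-$(j+1)$ problem with anchor $y_k$ and slope $\nabla\Phi(y_k)$. Using the slope $b_k$ instead moves the solution by at most $\beta_k=|b_k-\nabla\Phi(y_k)|/\lambda_{j+1}$. By \eqref{e:smooth},
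\[
\|\beta_k\|_2\le\frac{\delta\eta_j}{K\lambda_j}\|y_k-x_0\|_2\le\frac{\tau}{24K}\big(\|r_k\|_2+r\big).
\]
The induction hypothesis, applied conditionally on $(y_k,b_k)$, gives
\[
\|x_{k+1}-P(y_k)\|_2\le\tau\|r_k\|_2+2\|\beta_k\|_2 .
\]
Substituting into \eqref{e:inexact}, with $\tau=1/(16K)$,
\[
\|r_{k+1}\|_2\le\Big(1-\frac1{4\sqrt K}\Big)\|r_k\|_2+\frac{\tau r}{8\sqrt K}.
\]
Since $r_0\le\sqrt{K+1}\,r$, the choice of $I$ gives $\|r_I\|_2\le\tau r$. This proves \eqref{e:induction}.

\paragraph{The outer loop.} The level-$0$ problem with anchor $\theta$ and slope $\nabla F(\theta)$ is solved by $\theta_\star$. Let $e=\|\theta-\theta_\star\|_2$. Since $\delta R\le\sigma$, we have $[g_\theta]\le2\sigma+\delta|\theta-\theta_\star|$ and $\delta\eps\le\sigma$. The estimated slope in \eqref{e:outer} thus moves the solution by at most $\eta_*(2\sigma+\delta e)/\mu\le\eps/8+e/16$ in root mean square. By \eqref{e:induction}, the next error is at most
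\[
\tau e+2(\eps/8+e/16)\le e/2+\eps/4 .
\]
After $\lceil\log_2(2R/\eps)\rceil$ updates, it is at most $\eps$.

\paragraph{Counting queries.} Choose $K=K(\iota)$ so large that $I\le K^{1/2+\iota}$. All the accuracies used are at least $\bar\eta=\tau\mu\eps/(24\sigma)$. For $j<J$, we have $L_{\eta_j}=\tau\lambda_j/24$. In one call of $\Solve_0$, the number of queries made at level $j$ is therefore at most
\[
2I^{j+1}p(\eta_j)\le2IK^{j\iota}\sqrt{\lambda_j/\mu}\;p(\eta_j)\le C_\iota K^{j\iota}\,\Qsc(\bar\eta).
\]
As $K^j<16KL/\mu$ for $j<J$, the sum over levels is at most $C_\iota(L/\mu)^\iota\Qsc(\bar\eta)$. Each outer update adds $p(\eta_*)\le\Qsc(\bar\eta)$ queries. \qed

\section{Proof of the lower bound in Theorem~\ref{t:sc}}\label{a:fock}
Fix $\eta$, put $p=p(\eta)$ and $\lambda=L_\eta/16$, and take $\psi$ and $u$ from Lemma~\ref{l:hidden}. By \eqref{e:onebatch}, we may assume $\lambda\ge\mu$. Let $n=\lfloor\sqrt{\lambda/\mu}\rfloor\ge1$. It suffices to show that $np$ queries leave a mean square error of at least $cR^2$.

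\subsection{A quadratic on the tensor algebra}
Let $\mathcal F=\bigoplus_{t=0}^{4n}E^{\otimes t}$, and let $\Omega=u^{\otimes0}$ be the unit vector of degree $0$. For $v\in E$, let $B(v)$ map a tensor $x$ of degree less than $4n$ to $v\otimes x$, and the top degree to zero. Then $\|B(v)\|_{\mathrm{op}}\le|v|$, and $B(v)^\top$ contracts the leftmost factor with $v$. Define
\[
H_z=\mu\,\mathrm{Id}+\lambda\big(2\,\mathrm{Id}-B(\psi(z))-B(\psi(z))^\top\big).
\]
The mean $H$ of the $H_z$ is obtained by replacing $\psi(z)$ with $u$. Its spectrum lies in $[\mu,\mu+4\lambda]\subset[\mu,L]$.

Define $\omega>0$ by $2\cosh\omega=2+\mu/\lambda$, and let $x_\star$ be the vector of norm $R$ proportional to
\[
\sum_{t=0}^{4n}\sinh\big((4n+1-t)\omega\big)\,u^{\otimes t}.
\]
The three-term recurrence for $\sinh$ shows that $b=Hx_\star$ is a multiple of $\Omega$. Since $\omega\le\sqrt{\mu/\lambda}\le1/n$, the coefficients above are comparable to $(4n+1-t)\omega$. Hence the degrees $t>2n$ carry at least a fraction $c$ of $|x_\star|^2$.

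\subsection{Slow propagation of the overlap}
Fix any sequence of items $z_{(1)},\dots,z_{(np)}$. Let $\mathcal K_i\subset\mathcal F$ be the span of $\Omega$ and of the tensors
\[
\psi(z_{(i_t)})\otimes\dots\otimes\psi(z_{(i_1)}),\qquad 1\le i_1<\dots<i_t\le i,\quad t\le4n .
\]
This space is graded, and invariant under every $B(v)^\top$. So $H_{z_{(i)}}\mathcal K_{i-1}\subset\mathcal K_i$. We claim that
\begin{equation}\label{e:far}
\dist(x_\star,\mathcal K_{np})^2\ge cR^2 .
\end{equation}

Let $W_{j,t}$ be the part of $\mathcal K_{jp}$ of degree $t$, and let $\alpha_{j,t}$ be the squared norm of the projection of $u^{\otimes t}$ onto $W_{j,t}$. For $j\ge1$, let $V_j$ be the span of the $p-1$ vectors $\psi(z_{(i)})$ with $(j-1)p+2\le i\le jp$. Consider a spanning tensor of $W_{j,t}$, with $t\ge1$. If $i_t\le(j-1)p+1$, it lies in $E\otimes W_{j-1,t-1}$. Otherwise it lies in $V_j\otimes W_{j,t-1}$. Therefore
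\[
W_{j,t}\subset\big(E\otimes W_{j-1,t-1}\big)\oplus\big(V_j\otimes(W_{j,t-1}\ominus W_{j-1,t-1})\big),
\]
and the sum is orthogonal. By Lemma~\ref{l:hidden}, the projection of $u$ onto $V_j$ has squared norm at most $1/4$. Projecting $u\otimes u^{\otimes(t-1)}$, we obtain
\[
\alpha_{j,t}\le\alpha_{j-1,t-1}+\tfrac14(\alpha_{j,t-1}-\alpha_{j-1,t-1})=\tfrac34\alpha_{j-1,t-1}+\tfrac14\alpha_{j,t-1}.
\]
We have $\alpha_{j,0}=1$, and $\alpha_{0,t}=0$ for $t\ge1$. By induction, $\alpha_{j,t}\le3^j2^{-t}$. In particular $\alpha_{n,t}\le1/2$ for $t>2n$, which proves \eqref{e:far}.

\subsection{Arbitrary algorithms}
An algorithm need not stay in the spaces $\mathcal K_i$, so we add multiplicity and rotate. Let $m=2(np+1)\dim\mathcal F$, let $e\in\R^m$ be a unit vector, and let $U$ be a uniform orthogonal map of $\mathcal F\otimes\R^m$. Put
\[
\el(z,\theta)=\tfrac12\langle U\theta,(H_z\otimes\mathrm{Id})U\theta\rangle-\langle b\otimes e,U\theta\rangle .
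\]
Then $U\theta_\star=x_\star\otimes e$ and $[g_0]=0$. Up to a constant field, $g_\theta-g_{\theta'}$ is the image of $\psi$ under a linear map of norm at most $2\lambda|\theta-\theta'|$. So $[g_\theta-g_{\theta'}]\le16\lambda|\theta-\theta'|/\eta\le\delta|\theta-\theta'|$, and this is an instance of (SC).

We reveal $U$ as the algorithm runs, counting the output as query $np+1$. Let $Y$ be the subspace on which $U$ has been revealed, initially $\{0\}$. At the query $(z_{(i)},\theta_i)$, we first reveal $U\theta_i$ and add $\theta_i$ to $Y$. If $\theta_i$ was not in $Y$, its component orthogonal to $Y$ is sent in a uniform direction of $(UY)^\perp$. We generate this direction by projecting a vector $\xi_i$ onto $(UY)^\perp$, where $\xi_1,\dots,\xi_{np+1}$ are independent standard Gaussian vectors of $\mathcal F\otimes\R^m$. We then reveal the preimage under $U$ of $(H_{z_{(i)}}\otimes\mathrm{Id})U\theta_i-b\otimes e$, and add it to $Y$. This preimage is the gradient, and the loss value is also determined by what has been revealed. At every step, $U$ remains uniform among the extensions of its revealed part.

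View each $\xi_i$ as a matrix with $\dim\mathcal F$ rows, and let $X\subset\R^m$ be the span of all their rows, so that $\xi_i\in\mathcal F\otimes X$. By induction on $i$, we have $U\theta_i\in\mathcal K_{i-1}\otimes e+\mathcal F\otimes X$, and $UY\subset\mathcal K_i\otimes e+\mathcal F\otimes X$ after query $i$. Projecting the error of the output onto $\mathcal F\otimes X^\perp$ gives
\[
|\hat\theta-\theta_\star|\ge\dist(x_\star,\mathcal K_{np})\,\dist(e,X).
\]
The subspace $X$ is uniform of dimension $m/2$, so $\E\dist(e,X)^2=1/2$. Since \eqref{e:far} holds for every sequence of items, $\E|\hat\theta-\theta_\star|^2\ge cR^2$. The same bound then holds for some fixed $U$. \qed

\section{Bounds on the batch size}\label{a:sizes}

\begin{proof}[Proof of Proposition~\ref{p:dpp}]
The estimator \eqref{e:dpp} is linear in $g$, exact on constants, and unbiased given $A$. Its size is at most $(q+1)m^d$, with $q=\binom{r+d}{d}$.

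We bound the interpolation error by the usual volume sampling computation \cite{DW17}. Restrict to one cube and to one coordinate of $g$, and let $\Phi$ now have $q'\le q$ orthonormal columns spanning the polynomials there. If $\det\Phi_A\ne0$ and $z\notin A$, a Schur complement gives
\[
\det(\Phi_A)^2\,(g-I_Ag)(z)^2=\det\big((\Phi\ g)_{A\cup\{z\}}\big)^2 .
\]
Each set of size $q'+1$ arises from at most $q'+1$ pairs $(A,z)$. By the Cauchy--Binet formula, $\E\sum_z(g-I_Ag)(z)^2\le(q'+1)\dist(g,\operatorname{ran}\Phi)^2$.

We now sum over cubes and coordinates. Taylor's formula approximates $g$ on each cube within $C_{s,d}\,m^{-s}[g]_s$. Hence
\[
\E|\Xi_{\mathrm{DPP}}(g)-\bar g|^2\le\frac1{m^dN}\,\E\sum_{i=1}^N|(g-I_Ag)(z_i)|^2\le C_{s,d}\,m^{-d-2s}[g]_s^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sizes}(a)]
The full batch is exact. The upper bound then follows from Proposition~\ref{p:dpp} if $s>0$, and from uniform sampling if $s=0$.

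For the lower bound with $s=0$, let $g(z_i)$ be the $i$-th basis vector of $\R^N$. Then $[g]_0\le1$, and every rule of size $p$ has squared error at least $1/p-1/N$.

For $s>0$, we use bump functions as in \cite{Bak59}. Cut $B$ into $m^d\le c_1N$ cubes, and give $g$ one coordinate per cube. That coordinate is a rescaled smooth nonnegative bump, supported inside the cube and equal to $m^{-s}$ on the concentric cube. The supports are disjoint, so $[g]_s$ is bounded independently of $m$. A set $S$ of at most $m^d/4$ items misses the supports of at least $m^d/4$ coordinates whose mean is at least $c_1m^{-s-d}$. Hence $\dist(\bar g,\aff g(S))\ge\frac12c_1m^{-s-d/2}$. By Proposition~\ref{p:dual}, $p(\eta)>m^d/4$ whenever $\eta$ is below a fixed multiple of $m^{-s-d/2}$. Take the largest admissible $m$, or use $p(\eta)\ge1$ if there is none.
\end{proof}

\paragraph{I.i.d.\ data are well spread.} Suppose that the density is bounded below on $B$. If the property fails, some union of $\lceil m^d/2\rceil$ concentric cubes contains fewer than $c_1N$ items. Each such union has probability at least $c_2>0$, independently of $m$ and $c_1$, and there are at most $N2^{c_1N}$ of them. For $c_1\le c_2/16$, a Chernoff bound shows that the probability of failure is at most $N2^{c_1N}e^{-c_2N/8}$, which tends to zero.

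\begin{proof}[Proof of Proposition~\ref{p:sizes}(b)]
Dimension-free rates of this kind are known from kernel thinning \cite{DM22}. We give a short proof by duality, using a theorem on fixed-size DPPs from \cite{GS12}. For any matrix and integers $r\ge n\ge1$, there are at most $r$ columns with the following property: the sum of the squared distances of all columns to their span is at most $\frac{r+1}{r+1-n}$ times the sum of the squared singular values beyond the $n$-th.

Let $[g]_k\le1$, so that $g-T\varphi$ is constant for some $T$ of Hilbert--Schmidt norm at most one. The matrix with columns $T\varphi(z_i)/\sqrt N$ has nuclear norm at most one. Its squared singular values beyond the $(n-1)$-th thus sum to at most $1/n$. The matrix with columns $(g(z_i)-g(z_1))/\sqrt N$ differs from it by rank at most one, so the same bound holds there beyond the $n$-th.

Take $r=2n-1$. We obtain a subspace $W$, spanned by at most $2n-1$ differences $g(z_i)-g(z_1)$, such that
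\[
\frac1N\sum_{i=1}^N\dist\big(g(z_i)-g(z_1),W\big)^2\le\frac2n .
\]
The average $\hat g$ of $g$ over $n$ independent uniform items then satisfies $\E\dist(\bar g,\hat g+W)^2\le2/n^2$. The set $\hat g+W$ lies in the affine hull of at most $3n$ values of $g$. Proposition~\ref{p:dual} gives $p(\sqrt2/n)\le3n$.
\end{proof}

\end{document}
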